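\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Median Proof That SWAP\\ Reaches Pairwise Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The SWAP solver for discrete optimal transport tests only those exchanges that are suggested by a random one-dimensional projection. Jiang, Liu, Qiu, and Yu showed that, under a nonparallel condition, it nevertheless reaches a pairwise stable permutation almost surely. Their proof follows a discontinuous rank difference through its jumps along a generic path of directions. We give a simpler proof that examines a single direction, namely a zero of the median of $2N-2$ linear functions. The argument is self-contained and covers every cost and every dimension $d\ge2$. It also shows that randomness is inessential: any sequence of directions that visits each nonempty open subset of the sphere infinitely often leads to pairwise stability, however ties are broken.
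\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Optimal transport (OT) compares two distributions through the least cost of moving one onto the other. For equally weighted point clouds
\[
X=\{x_i\}_{i=1}^N,\qquad Y=\{y_j\}_{j=1}^N
\]
in $\mathbb R^d$ and a real-valued cost $c$, it becomes the assignment problem
\[
\min_{\sigma\in S_N}C_c(\sigma),
\qquad
C_c(\sigma):=\sum_{i=1}^N c(x_i,y_{\sigma(i)}).
\]
We assume throughout that $N\ge2$ and $d\ge2$.

A natural local search for this problem exchanges the targets of two sources whenever doing so lowers the cost. Since there are quadratically many pairs, the SWAP solver of Jiang, Liu, Qiu, and Yu~\cite{swap} tests at most $N$ of them per iteration, selected by sorting both clouds along a random direction. The main theorem of~\cite{swap} says that SWAP still arrives, almost surely, at a permutation that no exchange improves. It consists of a geometric part, that a prescribed pair is proposed with positive probability \cite[Theorem~3]{swap}, and the resulting convergence statement \cite[Theorem~4]{swap}.

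In this work, we prove both parts under their original hypotheses. The contributions are the following:
\begin{itemize}
\item We obtain the proposal theorem from one application of the intermediate value theorem to a median. The median stays continuous when projected points pass one another, so no analysis of rank changes is needed.
\item We deduce convergence by looking only at the last permutation of a run. This gives a deterministic theorem, of which the almost-sure statement is a special case.
\item As a supplement, we reduce the proof of the optimality criterion \cite[Theorem~5]{swap} to a single summation.
\end{itemize}

Section~2 discusses earlier work and the origin of the ideas used here. Section~3 describes the algorithm. Section~4 states the results and proves convergence, and Section~5 concludes. The remaining two proofs are in Appendix~A.

\section{Related Work}

Three lines of work bear on our argument.

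\noindent\textbf{Pairwise Exchanges and Sliced Matchings.}
Puccetti's swapping algorithm~\cite{puccetti}, used for Wasserstein distances in~\cite{bernton}, sweeps through all pairs, so its output is pairwise stable by construction. Matchings obtained by sorting projections underlie sliced OT~\cite{rabin} and expected sliced transport plans~\cite{est}. More recently, Genest and Coeurjolly~\cite{genest} have used random recursive partitions to supply candidate edges to an auction algorithm. SWAP uses a sliced matching to decide which exchanges to test, and its analysis must therefore show that improving exchanges are not overlooked forever.

\noindent\textbf{The Original Convergence Proof.}
The only earlier proof known to us is that of \cite[Appendix~A.1]{swap}. It considers the difference between the projected ranks of a source and a target. This integer changes sign when the direction is reversed. Two antipodal directions are joined by a path that meets the relevant rank changes one at a time, each change is shown to move the difference by one, and a zero is located in a tie-free region along the path. The existence of such a path is asserted on grounds of genericity.

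We keep two ingredients of that proof, antipodal symmetry and general position. What we remove is the passage through the successive regions, together with the requirements it places on the path. Table~\ref{tab:comparison} lists the differences.

\noindent\textbf{Halving Lines and Median Levels.}
After a change of signs, the proposal theorem asks for a hyperplane through the origin that splits a family of vectors evenly. Existence statements of this kind are folklore in discrete geometry. Rotating a line and counting the points it passes goes back at least to the work on halving lines of Lov\'asz~\cite{lovasz} and of Erd\H{o}s, Lov\'asz, Simmons, and Straus~\cite{elss}. Replacing a count by a continuous median is the standard device for planar ham-sandwich cuts; see the median levels of Lo, Matou\v{s}ek, and Steiger~\cite{lms}. We borrow that device, but invoke no result from these papers. Our part is to pool the two point clouds so that a single median detects equality of ranks.

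\begin{table*}[t]
\centering
\caption{The steps of the two proofs.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{swap} & Present proof\\
\midrule
Odd function & Rank difference, undefined at ties & Median, continuous everywhere\\
General position & Path with separate crossings, asserted & Non-root of one explicit polynomial\\
Analysis of crossings & One rank moves, by one unit & None\\
Finding a zero & Unit steps through tie-free regions & Intermediate value theorem\\
Convergence & Waiting at each unstable permutation & One test at the last permutation\\
\bottomrule
\end{tabular}
\end{table*}

\section{SWAP: Exchanges Proposed by Projection}

We recall the algorithm of~\cite{swap} in its original notation.

\subsection{Decreasing pairs}

Two distinct indices $i,j$ form a \emph{decreasing pair} for $\sigma\in S_N$ if
\[
c(x_i,y_{\sigma(j)})+c(x_j,y_{\sigma(i)})
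<
c(x_i,y_{\sigma(i)})+c(x_j,y_{\sigma(j)}).
\]
Exchanging $\sigma(i)$ and $\sigma(j)$ then strictly lowers $C_c$. A permutation with no decreasing pair is \emph{pairwise stable}, and $\Omega_2$ denotes the set of such permutations.

\subsection{Candidate pairs}

Iteration $t$ starts from a permutation $\sigma^{(t)}$ and a direction $\theta_t\in\mathbb S^{d-1}$, and has two steps.
\begin{enumerate}
\item Put $z_\ell=y_{\sigma^{(t)}(\ell)}$. Sort the sources $x_k$, and separately the targets $z_\ell$, by their inner products with $\theta_t$, breaking ties arbitrarily. Call $(i,j)$ a \emph{candidate pair} if $i\ne j$ and $x_i$, $z_j$ occupy the same position in the two lists.
\item Go through the candidate pairs in any order, and exchange each one that is decreasing for the permutation held at that moment. The result is $\sigma^{(t+1)}$.
\end{enumerate}
The initial permutation is arbitrary. For a direction $\theta$, write
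\begin{align*}
r_X(i;\theta)&=1+\#\{k:\langle\theta,x_k\rangle<\langle\theta,x_i\rangle\},\\
r_Z(j;\theta)&=1+\#\{\ell:\langle\theta,z_\ell\rangle<\langle\theta,z_j\rangle\}.
\end{align*}
A point is \emph{untied} if no other point of its own cloud has the same projection. When $x_i$ and $z_j$ are untied, these ranks are their positions in the sorted lists.

\section{Proposals, Convergence, and Optimality}

\subsection{Almost-sure convergence to pairwise stability}

We first show that a prescribed pair is proposed on an open set of directions. As usual, $u\parallel v$ means that $u$ and $v$ are linearly dependent.

\begin{theorem}[An open set of proposing directions]\label{thm:proposal}
Let $x_1,\dots,x_N,z_1,\dots,z_N\in\mathbb R^d$ with $d\ge2$, and let $i\ne j$. Suppose that $(i,j)$ satisfies the \emph{nonparallel condition}
\begin{align}
x_i-x_k&\not\parallel x_i-x_{k'} &&(k,k'\ne i,\ k\ne k'),\tag{NP1}\\
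z_j-z_\ell&\not\parallel z_j-z_{\ell'} &&(\ell,\ell'\ne j,\ \ell\ne\ell'),\tag{NP2}\\
x_i-x_k&\not\parallel z_j-z_\ell &&(k\ne i,\ \ell\ne j).\tag{NP3}
\end{align}
Then there is a nonempty open set $U\subseteq\mathbb S^{d-1}$ such that, for every $\theta\in U$, the points $x_i$ and $z_j$ are untied and
\[
r_X(i;\theta)=r_Z(j;\theta).
\]
In particular, a uniformly random direction makes $(i,j)$ a candidate pair with positive probability.
\end{theorem}

The proof, given in Appendix~\ref{app:median}, takes a zero of the median of the numbers $\langle\theta,x_i-x_k\rangle$, $k\ne i$, and $\langle\theta,z_\ell-z_j\rangle$, $\ell\ne j$.

\begin{remark}
In~\cite{swap}, directions with a tie anywhere in either cloud are discarded. The nonparallel condition makes the points of each cloud distinct, so these directions lie in finitely many hyperplanes, and discarding them changes no probability.
\end{remark}

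For convergence, it now suffices that the directions keep returning to each nonempty open set.

\begin{theorem}[Convergence to $\Omega_2$]\label{thm:convergence}
Suppose that each iterate outside $\Omega_2$ has a decreasing pair satisfying the nonparallel condition.
\begin{enumerate}
\item[(a)] If $(\theta_t)$ visits every nonempty open subset of $\mathbb S^{d-1}$ infinitely often, then SWAP reaches $\Omega_2$ in finitely many iterations.
\item[(b)] If the $\theta_t$ are independent and uniform on $\mathbb S^{d-1}$, then the same conclusion holds almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Exchanges strictly lower $C_c$ and $S_N$ is finite, so from some iteration $T$ onward no exchange occurs. Suppose that $\sigma^{(T)}\notin\Omega_2$. Choose a decreasing pair satisfying the nonparallel condition, and let $U$ be its open set from Theorem~\ref{thm:proposal}. Some $t\ge T$ has $\theta_t\in U$. At that iteration the pair is tested against $\sigma^{(T)}$ and exchanged, a contradiction.

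(b) Fix a countable base of nonempty open caps of the sphere. For each cap $B$ and each $T$, independence gives
\[
\mathbb P(\theta_t\notin B\text{ for all }t\ge T)=0.
\]
Outside the union of these countably many null events, (a) applies.
\end{proof}

Part (b) is \cite[Theorem~4]{swap}.

\begin{remark}
The null event in this proof depends only on the directions. Hence almost every sequence of directions works simultaneously for all sizes $N$, point clouds, costs, and initial permutations that meet the hypothesis. Part (a) also covers deterministic schedules, such as any equidistributed sequence on the sphere.
\end{remark}

\subsection{A sufficient condition for global optimality}

A pairwise stable permutation need not be optimal. The following criterion is \cite[Theorem~5]{swap}. It is independent of the convergence theorem, and we omit the assumption $\sigma\in\Omega_2$, which is not needed.

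\begin{theorem}[Anchored criterion]\label{thm:anchor}
For $\sigma\in S_N$, put
\begin{gather*}
w_{ij}=c(x_j,y_{\sigma(i)})-c(x_i,y_{\sigma(i)}),\\
s_{ij}=\tfrac12(w_{ij}+w_{ji}),\qquad
a_{ij}=\tfrac12(w_{ij}-w_{ji}).
\end{gather*}
If some index $o$ satisfies
\[
a_{oi}+a_{ij}+a_{jo}\ge -s_{ij}\qquad\text{for all }i,j,
\]
then $\sigma$ minimizes $C_c$.
\end{theorem}

The proof is in Appendix~\ref{app:anchor}. It inserts the potential $a_{oi}$ of~\cite{swap} into the usual weak-duality sum, which avoids decomposing permutations into cycles.

\section{Conclusion}

We have reproved the convergence of SWAP to pairwise stability from the fact that a continuous odd function on a circle has a zero. The function is a median, and the nonparallel condition serves only to keep its two middle values from vanishing together. The proof extends the theorem to deterministic direction schedules and arbitrary tie-breaking. Like the original result, it is qualitative and gives no bound on the number of iterations.

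\appendices
\section{Complete Proofs}

\subsection{An open set of proposing directions}\label{app:median}

\begin{proof}[Proof of Theorem~\ref{thm:proposal}]
Put $n=N-1$, and let $v_1,\dots,v_{2n}$ be the vectors
\[
x_i-x_k\quad(k\ne i),\qquad z_\ell-z_j\quad(\ell\ne j).
\]
By (NP1)--(NP3), no two of them are parallel. Let $U$ be the open set of $\theta\in\mathbb S^{d-1}$ for which $n$ of the numbers $\langle\theta,v_p\rangle$ are positive and $n$ are negative. For $\theta\in U$, the points $x_i$ and $z_j$ are untied, and the positive numbers correspond to the sources below $x_i$ and the targets above $z_j$. Thus
\[
\bigl(r_X(i;\theta)-1\bigr)+\bigl(N-r_Z(j;\theta)\bigr)=N-1,
\]
so the two ranks agree. We need only find a point of $U$.

For $p<q$, the determinant
\[
\langle\xi,v_p\rangle\langle\eta,v_q\rangle-\langle\xi,v_q\rangle\langle\eta,v_p\rangle
\]
is a nonzero polynomial in $(\xi,\eta)\in\mathbb R^d\times\mathbb R^d$, being positive at $(v_p,v_q)$ by the strict Cauchy--Schwarz inequality. Choose $(\xi,\eta)$ at which the product of these polynomials is nonzero. Then $\xi$ and $\eta$ span a plane, and no point of its unit circle $\Gamma$ is orthogonal to two of the $v_p$.

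Let $\alpha(\theta)\le\beta(\theta)$ be the two middle values among the $2n$ numbers $\langle\theta,v_p\rangle$, listed with multiplicity. Order statistics are continuous, and $\alpha(-\theta)=-\beta(\theta)$. The median $(\alpha+\beta)/2$ is therefore continuous and odd, so it vanishes at some $\theta_*\in\Gamma$ by the intermediate value theorem. By the choice of $\Gamma$, the two middle values at $\theta_*$ are not both zero. Hence
\[
\alpha(\theta_*)<0<\beta(\theta_*),
\]
which says that $\theta_*\in U$.
\end{proof}

\subsection{Global optimality under the anchored criterion}\label{app:anchor}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
The hypothesis reads $w_{ij}\ge a_{oj}-a_{oi}$. Given $\rho\in S_N$, put $\pi=\rho^{-1}\circ\sigma$. Then
\begin{align*}
C_c(\rho)-C_c(\sigma)&=\sum_{i=1}^N w_{i,\pi(i)}\\
&\ge\sum_{i=1}^N\bigl(a_{o,\pi(i)}-a_{oi}\bigr)=0.\qedhere
\end{align*}
\end{proof}

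\end{document}
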